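# Ensembles of Decision Trees: Equivalence and Optimal Test Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of decision trees classifies an instance by a vote among its trees, and two ensembles are equivalent if they classify all instances alike. For a fixed number $c$ of classes and ensembles of $k$ trees with at most $n$ leaves each, we decide equivalence deterministically in time $2^k n^{(1-1/c)k+o(k)}$. The algorithm only compares the two ensembles on a list of instances, which it computes without looking at the leaf labels. In the worst case every such list has at least $n^{(1-1/c)k}$ elements. For two classes this is about the square root of the number needed to test whether one ensemble implies the other.

The same argument determines, up to lower order terms in the exponent, the smallest fraction of instances on which two inequivalent ensembles of given depth can differ. For two classes we find the exact exponents whenever $(k+1)/2$ is a prime power. These lower bounds are all unconditional.

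## 1 Introduction

A hypothesis found by inductive inference is often represented by an *ensemble*: a number of decision trees, each casting one vote for a class. Random forests [3] are the best known example. Very different ensembles may represent the same hypothesis, and are then called *equivalent*. This notion is needed whenever a learned ensemble is to be simplified without changing its predictions [5, 8, 17].

Zantema [18] gave a quadratic algorithm for equivalence of single decision trees. He observed that the problem is intractable for arbitrary ensembles, and closed his paper with the expectation that it is polynomial for ensembles of fixed cardinality $k$. This is true, since an ensemble of trees with $n$ leaves unfolds into one tree with $n^k$ leaves (see [11]). What remains is to find the exponent.

As an example take three trees and two classes. Unfolding both ensembles and comparing the results takes about $n^6$ steps. Two trees suffice to force a majority, so one may instead try all $O(n^4)$ combinations of two leaves from each ensemble. If we ask whether the first ensemble *implies* the second, then all of these combinations may have to be tried. Yet for *equivalence* we will see that $O(n^2)$ instances suffice.

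We show that a saving of this kind exists for every number $c$ of classes, and we determine its size. A *test set* is a set of instances that exposes every inequivalence between two ensembles, however their leaves are labelled. Our results are as follows.

- A test set of size $2^k n^{(1-1/c)k+o(k)}$ can be generated deterministically within the same time bound (Theorem 3). Some trees require size $n^{(1-1/c)k}$ (Proposition 2).
- Over binary attributes, two inequivalent ensembles of depth $D$ differ on at least a fraction $2^{-k}\,2^{-((1-1/c)k+o(k))D}$ of all instances (Theorem 11). The constant $1-1/c$ is again optimal.
- For two classes, let $q$ be the least prime power with $q\ge (k+1)/2$. Then both exponents lie between $(k+1)/2$ and $q$, and for fixed $k$ equivalence is decidable in randomized time $n^q\log^{O(1)}n$ (Theorem 13).

The table compares the exponent of $n$ in our running time with what follows from earlier methods.

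| method | two classes | $c\geq 3$ classes |
|---|---|---|
| unfolding, followed by the algorithm of [18] | $2k$ | $2k$ |
| trying sets of leaves that force both outcomes | $k+1$ | $2k$ |
| unfolding, followed by the randomized test of [2] | $k$ | $k$ |
| searching for cliques of intersecting leaves, as in [4] | $\gamma k+O(1)$ | $2\gamma k+O(1)$ |
| Theorem 3 | $k/2+o(k)$ | $(1-1/c)k+o(k)$ |

Here $\gamma$ is any constant such that $t$-cliques can be found in time $n^{\gamma t+O(1)}$. The clique method applies to binary attributes and threshold tests, but not to arbitrary tests on nominal attributes. The classical algorithm [9] has $\gamma\ge 2/3$, and an improvement has recently been reported (see [12]). We have not compared our bound with that new constant; ours is the smaller one for every $\gamma>1/2$. The results on test sets and on the fraction of differing instances do not depend on $\gamma$. For these, standard arguments by dimension and degree give the exponent $k$.

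Since [12] also reports the refutation of several customary hardness hypotheses, we use none. Our claims of optimality concern test sets and fractions of instances, not the running time of arbitrary algorithms.

Section 2 fixes the notation and Section 3 gives the lower bounds. Section 4 contains the algorithm and its proof. Section 5 treats the distance between ensembles, and Section 6 the case of two classes.

## 2 Basic definitions

We fix integers $c,m\ge 2$. Constants hidden in $O(\cdot)$ depend only on $c$ and $m$, unless stated otherwise. Logarithms without a subscript have base 2.

Let $A$ be a finite set of *attributes*, each attribute $a$ having a finite set $X_a$ of values. An *instance* is an element $s$ of $X=\prod_{a\in A}X_a$. There are two kinds of attributes:

- a *nominal* attribute has at most $m$ values, and admits the *tests* $s(a)\in Y$ for all non-empty proper subsets $Y$ of $X_a$;
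- a *numeric* attribute has a linearly ordered set of values of any size, and admits the tests $s(a)\le\theta$.

A *binary* attribute is a nominal attribute with two values. A *decision tree* is a binary tree with a test in every internal node and a *class* from $\{1,\dots,c\}$ in every leaf. A node having one branch per value, as in [18], can be replaced by numeric tests without changing the number of leaves. The *shape* of a tree is what remains after erasing its classes.

An *ensemble* $E$ is a sequence of $k\ge2$ decision trees, each with at most $n$ leaves, where $n\ge 2$. The vector $\mathsf{votes}(E,s)\in\mathbb Z^c$ counts for every class the trees in which $s$ reaches a leaf of that class. The outcome $\phi(E,s)$ is the least class having the maximal number of votes.

A *counterexample* for ensembles $E$ and $F$ is an instance $s$ with $\phi(E,s)\ne\phi(F,s)$. If none exists, then $E$ and $F$ are *equivalent*, written $E\simeq F$. Given two sequences of $k$ shapes, a set $S\subseteq X$ is a *test set* if it contains a counterexample for every pair of inequivalent ensembles having these shapes.

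When comparing two ensembles we may drop unused attributes and identify numeric values that no test separates. Hence we assume $\sum_a\#X_a=O(kn)$. This also covers real-valued attributes.

A *box* is a set $Q=\prod_a Q_a$, where $Q_a\subseteq X_a$ and $Q_a$ is an interval if $a$ is numeric. Boxes are closed under intersection, and the instances reaching a node form a box. We write $L(T,s)$ for the box of the leaf reached by $s$ in the tree $T$, and call it a *leaf box* of $T$. For a non-empty box $Q$, the box $Q^{-a}$ is obtained by replacing $Q_a$ by $X_a$.

## 3 Ensembles versus conjunctions

In [18] it is noted that three voting trees can express the conjunction of two. Our lower bounds come from the general form of this remark. In this section $k$ is assumed to be odd if $c=2$, and we write

$$\rho=k-\lfloor k/c\rfloor=\lceil(1-1/c)k\rceil .$$

**Lemma 1.** *Let $V_1,\dots,V_\rho$ be trees with leaves labelled $\mathsf{true}$ or $\mathsf{false}$. There is an ensemble with outcome 2 if all $V_i$ yield $\mathsf{true}$, and outcome 1 otherwise. Its first $\rho$ trees have the shapes of $V_1,\dots,V_\rho$, and its other shapes are arbitrary.*

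*Proof.* Put $M=\lfloor k/c\rfloor$. Then $M+1\le\rho\le(c-1)(M+1)$. So we can choose $j_1,\dots,j_\rho\in\{2,\dots,c\}$ such that class 2 occurs exactly $M+1$ times and no class occurs more often. In $V_i$ replace $\mathsf{true}$ by $j_i$ and $\mathsf{false}$ by 1. Label all leaves of the other $M$ trees by 1.

If all $V_i$ yield $\mathsf{true}$, then class 1 has $M$ votes and class 2 wins. Otherwise class 1 has at least $M+1$ votes and wins. □

**Proposition 2.** *Let $n=2^D$. There are shapes of depth $D$ over binary attributes for which every test set has at least $n^\rho$ elements. Two ensembles having these shapes can differ on a fraction of exactly $2^{-\rho D}$ of all instances.*

*Proof.* Give each of the $2k$ trees its own $D$ attributes, and let it test all of them on every path. Choose one leaf in each of the first $\rho$ trees. By Lemma 1 the first ensemble can be labelled so that its outcome is 2 on the instances reaching all chosen leaves, and 1 elsewhere. Let the second ensemble be constantly 1. The $n^\rho$ choices give pairwise disjoint sets of counterexamples, each forming a fraction $2^{-\rho D}$ of $X$. □

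For $c=2$ we can treat the second ensemble in the same way, with the classes exchanged. Then the set of instances with $\phi(E,s)=2$ and $\phi(F,s)=1$ can be any of $n^{2\rho}=n^{k+1}$ disjoint non-empty sets. So a test set for implication needs $n^{k+1}$ elements, and a smaller test set for equivalence cannot treat the two implications separately.

## 4 Deciding equivalence

Write $E=(T_1,\dots,T_k)$ and $F=(T_{k+1},\dots,T_{2k})$. Following [16], at every internal node $v$ of these trees we call the child having more leaves *heavy* and the other one *light*. Ties may be broken in any way that ignores the classes. Let $\pi(v)\le 1/2$ be the fraction of the leaves below $v$ that belong to its light child.

The *product tree* $P$ is obtained from $T_1$ by replacing every leaf by a copy of $T_2$, then every leaf by a copy of $T_3$, and so on. Its internal nodes inherit their tests, their heavy and light children and their values $\pi(v)$ from the trees $T_i$. Instances reaching the same leaf of $P$ receive the same votes. The algorithm visits parts of $P$ without constructing it.

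A *hint* is a box of one of the forms $L$, $L^{-a}$ or $\{s: s(a)=b\}$, where $L$ is a leaf box of some $T_i$. There are $O(k^2n^2)$ hints. We use the parameters

$$\lambda=\lceil k^{1/(6c-2)}\rceil,\qquad W=\lambda^2,\qquad h=c!\,(2W)^{c-1},\qquad \tau=4h^2(2W+1)\lambda,$$

$$J=\frac{2mk}{\lambda},\qquad R=\Big(1-\frac1c\Big)k+4hW,$$

$$\beta=\frac{2k}{\lambda}+(4W+1)^{c-1}\tau,\qquad \kappa=\Big\lceil\frac{2k}{\lambda}+(1+\log\lambda)\beta\Big\rceil .$$

We have $hW=O(\lambda^{2c})$ and $(4W+1)^{c-1}\tau=O(\lambda^{6c-3})$. Both are $O(k/\lambda)$, since $\lambda^{6c-2}=O(k)$. Writing $\delta=k^{1-1/(6c)}$ we conclude that

$$J\log k,\quad \beta\log k,\quad \kappa\quad\text{and}\quad R-(1-1/c)k\quad\text{are all } O(\delta). \tag{1}$$

A *start box* is a non-empty intersection of at most $J$ hints and at most $R$ leaf boxes, where the latter belong to distinct trees of one and the same ensemble. From every start box the algorithm explores $P$, and it is charged heavily for each unforced step to a light child. This is a weighted form of limited discrepancy search [7].

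```
procedure search(v, Q, w):
   if w < n^(−κ) then return;
   if v is a leaf of P then
      begin
      s := the first instance in Q;
      if φ(E,s) ≠ φ(F,s) then halt('NO', s)
      end
   else
      begin
      Qh := the part of Q that the test of v sends to heavy(v);
      Ql := the part of Q that the test of v sends to light(v);
      if Ql = ∅ then search(heavy(v), Q, w)
      else if Qh = ∅ then search(light(v), Q, w)
      else begin
           search(heavy(v), Qh, w·(1 − π(v)/λ));
           search(light(v), Ql, w·π(v)/λ)
           end
      end;

for every start box Q do search(root of P, Q, 1);
halt('YES')
```

**Theorem 3.** *The algorithm answers 'YES' if $E\simeq F$, and produces a counterexample otherwise. It uses polynomial space and time*

$$2^k\, n^{(1-1/c)k+O(k^{1-1/(6c)})}.$$

*The instances inspected in an uninterrupted run depend only on the shapes of the trees, and form a test set.*

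The idea of the proof is to consider the first counterexample $x$ in $P$. Turning any light steps of $x$ into heavy steps gives an earlier instance, on which the ensembles agree. Suppose that one group of such changes has no net effect on the vote in $E$, and an independent group has no net effect on the vote in $F$. Then agreement on the three changed instances forces agreement on $x$, which is impossible.

So in one of the ensembles nearly all changes push the vote to the same side of a hyperplane. These changes are then visible in about $(1-1/c)k$ of its trees, and the leaves of those trees almost determine the path of $x$. The following seven lemmas make this precise.

Assume $E\not\simeq F$. Draw $P$ with all heavy children on the left, and fix a counterexample $x$ whose leaf is as far to the left as possible. Let $B(v)$ be the box of instances reaching the node $v$ of $P$.

Suppose that $x$ passes from $v$ to its light child, and that $v$ tests the attribute $a$. Let $H(v)$ be the set of values in $B(v)_a$ that are sent to the heavy child. The *moves at $v$* are defined as follows:

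- if $a$ is nominal, they are the pairs $(v,b)$ with $b\in H(v)$;
- if $a$ is numeric, then $H(v)$ lies on one side of $x(a)$, and the only move is $(v,b)$ with $b$ the element of $H(v)$ nearest to $x(a)$. There is no move if $H(v)=\emptyset$.

Such a move is said to be *on* $a$, and its *weight* is $\log_n(1/\pi(v))$. The weight of a set of moves is the sum of their weights. For a set $M$ of moves on distinct attributes, $x^M$ is obtained from $x$ by giving each of these attributes the value $b$ of its move. We write $x^d$ for $x^{\{d\}}$.

**Lemma 4.** *The set of all moves has weight at most $2mk$. If $M$ is a non-empty set of moves on distinct attributes, then $\phi(E,x^M)=\phi(F,x^M)$.*

*Proof.* Along the path of $x$ in $T_i$, the number of leaves below the current node drops from at most $n$ to 1. It is multiplied by $\pi(v)$ in a light step and by $1-\pi(v)$ in a heavy step. So along the path of $x$ in $P$ we have

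$$\prod_{\text{light steps}}\pi(v)\ \ge\ n^{-2k},\qquad \prod_{\text{heavy steps}}(1-\pi(v))\ \ge\ n^{-2k}. \tag{2}$$

There are at most $m$ moves at each node, and the first claim follows.

Let $v$ be the node closest to the root that has a move in $M$. For every $(v',b)\in M$ on an attribute $a$ we have $b\in B(v')_a\subseteq B(v)_a$. Hence $x^M$ reaches $v$, and there it takes the heavy child. Its leaf is to the left of the leaf of $x$, so it is not a counterexample. □

A box $Q$ containing $x$ *blocks* a move $(v,b)$ on $a$ if $b\notin Q_a$. An intersection of such boxes blocks a move exactly if one of them does. The next lemma shows that it is enough to block most of the moves.

**Lemma 5.** *Let $Q$ be a box containing $x$, such that the moves not blocked by $Q$ have total weight at most $\beta$. Then the search from $Q$ finds a counterexample.*

*Proof.* Follow the calls along the path of $x$. The box at a node $v$ is $Q\cap B(v)$.

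In a heavy step, $w$ is multiplied by at least $1-\pi(v)/\lambda\ge(1-\pi(v))^{1/\lambda}$. By (2) the heavy steps together contribute a factor of at least $n^{-2k/\lambda}$.

Consider a light step at a node $v$ testing $a$. If $Q$ blocks all moves at $v$, then $Q_a\cap H(v)=\emptyset$. For numeric $a$ this holds because $Q_a$ is an interval containing $x(a)$. In this case the step is forced and $w$ is unchanged.

Otherwise there is an unblocked move at $v$. Then $w$ is multiplied by at least $\pi(v)/\lambda\ge\pi(v)^{1+\log\lambda}$, where we use $\pi(v)\le1/2$. So the light steps together contribute a factor of at least $n^{-(1+\log\lambda)\beta}$.

Hence $w\ge n^{-\kappa}$ along the whole path. Unless the search has already found a counterexample, it arrives at the leaf of $x$, where every instance is one. □

We say that a move *touches* the tree $T_i$ if it is blocked by $L(T_i,x)$.

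**Lemma 6.** *There is an intersection $Q_0$ of at most $J$ hints, all containing $x$, with the following properties. Call a move* open *if $Q_0$ does not block it.*

1. *For every hint containing $x$, the open moves that it blocks have total weight at most $\lambda$.*
2. *The open moves touching more than $W$ trees have total weight at most $2k/\lambda$.*

*Proof.* Start with $Q_0=X$. As long as some hint violates the first property, intersect $Q_0$ with it. Each step reduces the weight of the open moves by more than $\lambda$, so by Lemma 4 there are at most $J$ steps.

Every $L(T_i,x)$ is a hint containing $x$. So if we count the weight of an open move once for each tree it touches, the total is at most $2k\lambda$. Dividing by $W=\lambda^2$ gives the second property. □

Fix such a box $Q_0$. An open move touching at most $W$ trees is called *narrow*. For a narrow move $d$ and $G\in\{E,F\}$ put

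$$\Delta_G(d)=\mathsf{votes}(G,x^d)-\mathsf{votes}(G,x).$$

The entries of this vector lie between $-W$ and $W$. We now show that narrow moves can be chosen such that their effects add up.

**Lemma 7.** *Let $N_1,\dots,N_l$ be sets of narrow moves, not necessarily distinct, each of weight at least $\tau$, where $l\le 2h$. Then there are moves $d_i\in N_i$ on distinct attributes such that for all $M\subseteq\{d_1,\dots,d_l\}$ and $G\in\{E,F\}$,*

$$\mathsf{votes}(G,x^M)=\mathsf{votes}(G,x)+\sum_{d\in M}\Delta_G(d).$$

*Proof.* Let $d$ be a narrow move on $a$. Say that $d$ *disturbs* the open moves blocked by one of the following hints:

- the box $\{s:s(a)=x(a)\}$, which blocks all moves on $a$;
- the boxes $L(T,x)$ and $L(T,x^d)^{-a}$, for every tree $T$ touched by $d$.

These are at most $2W+1$ hints, and all contain $x$. By Lemma 6 the moves disturbed by $d$ have total weight at most $(2W+1)\lambda$.

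Choose the moves $d_i\in N_i$ independently, with probabilities proportional to their weights. For $i\ne j$, the probability that $d_i$ disturbs $d_j$ is at most $(2W+1)\lambda/\tau=1/(4h^2)$. There are fewer than $4h^2$ ordered pairs. So for some choice no $d_i$ disturbs any $d_j$ with $j\neq i$. These moves are on distinct attributes, and every tree is touched by at most one of them.

Let $M$ be a subset of these moves and $T$ one of the trees. If no move of $M$ touches $T$, then $x^M$ and all $x^d$ with $d\in M$ lie in $L(T,x)$. If $d\in M$ touches $T$ and is on $a$, then $L(T,x^d)^{-a}$ blocks no other move of $M$. Hence $x^M\in L(T,x^d)$, while $x^{d'}\in L(T,x)$ for all other $d'\in M$. In both cases $T$ contributes equally to the two sides of the equation. □

For $G\in\{E,F\}$ write $j_G=\phi(G,x)$. A class is a *contender* of $G$ if on $x$ it has at most $4hW$ votes fewer than $j_G$. In particular $j_G$ is a contender. The *$G$-type* of a narrow move $d$ is the vector with entries

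$$\Delta_G(d)_j-\Delta_G(d)_{j_G},\qquad j\ne j_G\text{ a contender of }G .$$

If $j_G$ is the only contender, this is the zero vector of dimension 0. The entries lie between $-2W$ and $2W$, so there are at most $(4W+1)^{c-1}$ such types.

A $G$-type is *frequent* if the narrow moves of that type have total weight at least $\tau$. We call $G$ *balanced* if some non-empty sequence of at most $h$ frequent $G$-types, with repetitions allowed, has sum zero.

**Lemma 8.** *The ensembles $E$ and $F$ are not both balanced.*

*Proof.* Assume that they are. Apply Lemma 7 to the sets of narrow moves belonging to the types in the two sequences. This gives disjoint non-empty sets $M$ and $M'$ of at most $h$ moves each, such that

- the $E$-types of the moves in $M$ have sum zero;
- the $F$-types of the moves in $M'$ have sum zero;
- the equation of Lemma 7 holds for all subsets of $M\cup M'$.

For every such subset, each number of votes differs by at most $2hW$ from its value on $x$. So a class that is not a contender of $G$ stays strictly behind $j_G$. The outcome of $G$ is therefore determined by the differences between the votes of its contenders.

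For $E$ these differences are unchanged by adding $M$, and for $F$ they are unchanged by adding $M'$. Using this and Lemma 4 alternately, we obtain

$$\begin{aligned}
\phi(E,x)&=\phi(E,x^{M})=\phi(F,x^{M})=\phi(F,x^{M\cup M'})\\
&=\phi(E,x^{M\cup M'})=\phi(E,x^{M'})=\phi(F,x^{M'})=\phi(F,x).
\end{aligned}$$

This contradicts the choice of $x$. □

The next lemma is the source of the constant $1-1/c$. It uses Gordan's theorem (see [13]): for finitely many real vectors, either some non-trivial non-negative combination of them is zero, or some linear function is positive on all of them.

**Lemma 9.** *If $G\in\{E,F\}$ is not balanced, then there is a set of at most $R$ trees of $G$ such that every narrow move of frequent $G$-type touches one of them.*

*Proof.* First assume that a non-trivial non-negative combination of frequent types is zero. Take a minimal set $t_0,\dots,t_u$ of types admitting such a combination. All its coefficients are positive. Every linear relation among these types is a multiple of this one, since otherwise we could combine the two into a non-negative relation with fewer terms.

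So these types have rank $u\le c-1$. By Cramer's rule the coefficients can be taken to be absolute values of $u\times u$ minors, hence positive integers of size at most $u!\,(2W)^u$. Their sum is at most $h$. Then $G$ is balanced, contrary to the assumption.

By Gordan's theorem there is therefore a vector $g$ with $g\cdot t>0$ for all frequent types $t$. Define $f\in\mathbb R^c$ by

$$f_j=g_j\ \text{ for contenders } j\ne j_G,\qquad f_{j_G}=-\sum_j g_j,\qquad f_j=0\ \text{ otherwise}.$$

Then $f\cdot\Delta_G(d)>0$ for every narrow move $d$ of frequent type. The entries of $f$ at the contenders have sum zero, and all other entries vanish. So $f$ attains its maximum at a contender $j^*$.

A tree that changes its vote from $j^*$ to $j$ contributes $f_j-f_{j^*}\le0$ to $f\cdot\Delta_G(d)$. Hence every narrow move of frequent type touches a tree of $G$ that does not vote for $j^*$ on $x$. The class $j_G$ has at least $k/c$ votes on $x$, so $j^*$ has at least $k/c-4hW$. At most $R$ trees remain. □

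**Lemma 10.** *There is a start box $Q$ containing $x$ such that the moves not blocked by $Q$ have total weight at most $\beta$.*

*Proof.* By Lemma 8 we can choose $G\in\{E,F\}$ that is not balanced. Let $Q$ be the intersection of $Q_0$ and the boxes $L(T,x)$, for the trees $T$ given by Lemma 9.

A move not blocked by $Q$ is open. Either it is not narrow, or its $G$-type is not frequent. The moves of the first kind have total weight at most $2k/\lambda$, by Lemma 6. Those of the second kind have total weight at most $(4W+1)^{c-1}\tau$. □

*Proof of Theorem 3.* The answer 'NO' is only given together with a counterexample. If $E\not\simeq F$, then it is given, by Lemmas 10 and 5. The classes in the leaves are used only in the comparison of $\phi(E,s)$ with $\phi(F,s)$. So the instances of an uninterrupted run depend only on the shapes, and they form a test set.

The hints of a start box can be chosen in $n^{O(J\log k)}$ ways, and its leaf boxes in at most $2^{k+1}n^R$ ways. Within one search, the values $w$ of the calls at any given depth have sum at most 1. So at most $n^\kappa$ calls at that depth pass the first line, and each of them makes at most two further calls. The depth of $P$ is less than $2kn$, and a call takes time $(kn)^{O(1)}=n^{O(\log k)}$. The time bound now follows from (1).

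Only the current choice of a start box and one path of calls have to be stored, so the space is polynomial. □

## 5 The distance between ensembles

In induction one usually has observations of the target, but no access to its trees. It then matters how rare counterexamples can be. Over binary attributes, the indicator of an outcome of an ensemble of depth $D$ is a polynomial of degree at most $kD$. This gives a fraction of at least $2^{-kD}$. Lemma 10 improves this to the exponent found in Proposition 2.

**Theorem 11.** *Let all attributes be binary, and let $E\not\simeq F$ consist of trees of depth at most $D$, where $D\ge1$. Then the fraction of instances that are counterexamples is at least*

$$2^{-k}\cdot 2^{-\left((1-1/c)k+O(k^{1-1/(6c)})\right)D}.$$

*Proof.* We may assume $A\ne\emptyset$. By splitting leaves into two leaves of the same class, make all trees complete of depth $D$. Then $n=2^D$ and $\pi(v)=1/2$ for all $v$, so we are free to choose the heavy children.

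For $z\in X$, declare at every node the child selected by $z$ to be heavy. Let $x(z)$ be the instance that reaches the leftmost leaf of $P$ containing counterexamples, and agrees with $z$ on all attributes not tested on the path to that leaf. We bound the number of $z$ for which $x(z)$ is a given counterexample $x$.

For such a $z$, a node on the path of $x$ has a move exactly if it is the first node testing an attribute on which $x$ and $z$ differ. So the moves correspond to these attributes, and each has weight $1/D$. Say that a box $Q$ *fixes* $a$ if $\#Q_a=1$. By Lemma 10 there is a start box $Q\ni x$ fixing all but at most $\beta D$ of the attributes on which $x$ and $z$ differ. Given $x$, the instance $z$ is therefore determined by the following data.

- The box $Q$. Its leaf boxes contain $x$, so we only have to name their trees and the hints. This gives at most $2^{k+1}n^{O(J\log k)}$ possibilities.
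- The values of $z$ on the attributes fixed by $Q$. There are at most $(R+J)D$ such attributes.
- The other attributes on which $x$ and $z$ differ. These are at most $\beta D$ of the at most $2kD$ attributes tested on the path of $x$. The number of possibilities is at most

$$\sum_{i\le\beta D}\binom{2kD}{i}\le k^{\beta D}(1+1/k)^{2kD}\le k^{\beta D}e^{2D}.$$

By (1), each counterexample is the image of at most $2^k\,2^{((1-1/c)k+O(\delta))D}$ instances $z$. Since every $z\in X$ has an image, the theorem follows. □

This determines the exponent of the number of observations needed to identify an ensemble. Let $\varepsilon$ be the bound of Theorem 11. Up to equivalence there are at most $N=(2c\,\#A)^{k2^D}$ ensembles of depth $D$. So after $\lceil\ln(2N)/\varepsilon\rceil$ uniformly random observations, with probability at least $1/2$ all consistent ensembles of this depth and cardinality are equivalent to the target. On the other hand, $2^{\rho D-1}$ observations fail to separate the two ensembles of Proposition 2 with probability at least $1/2$.

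## 6 Two classes

In this section $c=2$ and $k$ is odd, so $\rho=(k+1)/2$. Let $q$ be the least prime power with $q\ge\rho$, say a power of the prime $p$. By [1] we have $q\le\rho+O(\rho^{0.525})$. For $k=3,5,7,9,13,15,17$ and infinitely many further values we have $q=\rho$.

For a tree or ensemble $G$, let $\chi_G:X\to\{0,1\}$ indicate the outcome 2. Adding $q-\rho$ constant trees of each class does not change the outcome of an ensemble, so we may assume that it has $2q-1$ trees. The following lemma is a case of Lucas' theorem. This use of binomial coefficients modulo $p$ is familiar from [6].

**Lemma 12.** *For $G=(T_1,\dots,T_{2q-1})$ we have*

$$\chi_G\equiv\sum_{\#I=q}\ \prod_{i\in I}\chi_{T_i}\pmod p,$$

*where $I$ ranges over subsets of $\{1,\dots,2q-1\}$.*

*Proof.* If $w$ trees vote for class 2, then the right hand side is $\binom wq$. This is 0 for $w<q$. For $q\le w<2q$ we have $(1+y)^w\equiv(1+y^q)(1+y)^{w-q}$ modulo $p$, and here the coefficient of $y^q$ is 1. □

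**Theorem 13.** *For two classes and odd $k$ the following hold.*

1. *All shapes admit a test set of size at most $2\binom{2q-1}{q}n^q$.*
2. *Over binary attributes, inequivalent ensembles of depth at most $D$ differ on at least a fraction $2^{-qD}$ of all instances.*
3. *For fixed $k$ there is a randomized algorithm running in time $n^q\log^{O(1)}n$ that accepts all equivalent pairs of ensembles, and rejects every other pair with probability at least $1/2$.*

*Proof.* Regard $\chi_E-\chi_F$ as a function into the field with $p$ elements. It is zero exactly if $E\simeq F$.

(1). By Lemma 12 this function lies in the span of the indicators of the intersections of $q$ leaf boxes from distinct trees of one ensemble. This space depends only on the shapes, and its dimension $N$ is at most $2\binom{2q-1}{q}n^q$. The evaluations at instances span its dual space, so $N$ of them form a basis of it. These $N$ instances are a test set.

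(2). By Lemma 12 the function is a non-zero multilinear polynomial of degree at most $qD$. We apply a standard argument (see [10]). Choose a monomial of maximal degree, and fix all variables outside it in any way. The monomial keeps its coefficient, so one of the at most $2^{qD}$ completions is a counterexample.

(3). We use the fingerprinting method of [2]. Take a variable $\xi_{a,b}$ for every $a\in A$ and $b\in X_a$, and put

$$\Phi_G=\sum_{s\in X}\chi_G(s)\prod_{a\in A}\xi_{a,s(a)} .$$

Distinct instances give distinct monomials. So modulo $p$ we have $\Phi_E=\Phi_F$ exactly if $E\simeq F$. We compare the two polynomials at a random point over the smallest field of characteristic $p$ with at least $2\#A$ elements. For fixed $k$ this field can be constructed in time $\log^{O(1)}n$ [15]. A non-zero polynomial of degree $\#A$ vanishes at such a point with probability at most $1/2$ [14].

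It remains to evaluate $\Phi_G$. The monomials of the instances in a box $Q$ have sum

$$\prod_{a\in A}\ \sum_{b\in Q_a}\xi_{a,b}. \tag{3}$$

For each set $I$ in Lemma 12, traverse the product of the trees $T_i$, $i\in I$, depth first. Add the value (3) at each leaf where all these trees vote for class 2. One traversal takes $O(n^q)$ steps, and each step changes one factor of (3). The new factor is computed directly for a nominal attribute, and from prefix sums for a numeric one. If the factors are kept in a balanced multiplication tree, a step costs $O(\log n)$ field operations. □

If $q=\rho$, then by Proposition 2 the first bound is sharp up to a factor depending only on $k$, and the second bound is attained exactly.

An exponent below $\rho$ in the third bound, for attributes with $\rho$ values, would give the same exponent for the orthogonal vectors problem on $\rho$ lists. In that problem each list has $N$ vectors in $\{0,1\}^d$, and one vector has to be chosen from each list such that no coordinate is 1 in all of them. Take an attribute $a_t$ with values $1,\dots,\rho$ for every coordinate $t$. Let the tree $V_i$ select a vector from list $i$ by means of attributes of its own, and then check $s(a_t)\ne i$ wherever that vector has a 1. These trees have at most $N(d+1)$ leaves, and their conjunction is satisfiable exactly if a suitable choice of vectors exists. Lemma 1 turns this into a question of equivalence.

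## 7 Conclusions and further research

For ensembles of $k$ trees voting among $c$ classes, we determined the size of the smallest test sets and the smallest distance between different hypotheses. In both cases the exponent is $(1-1/c)k+o(k)$. The test sets are explicit, and give a deterministic algorithm for equivalence with the same exponent.

The saving depends on the voting rule. If an outcome may require unanimity, then the construction of Proposition 2 already forces $n^k$ tests. The constants in Theorem 3 are large, so the theorem describes the growth of the exponent and does not give a practical procedure.

It would be interesting to know whether the term $o(k)$ can be removed. For two classes the first open case is $k=11$, where the exponent for test sets lies between 6 and 7.

We also leave open whether, over binary attributes, equivalence reduces to finding or counting cliques of size $(1-1/c)k+o(k)$. Such a reduction would allow the present saving to be combined with fast clique algorithms.
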